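# On Learning the Prior in Joint Estimation of Gaussian Graphical Models for Spatial and Temporal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian joint estimation of $N$ graphs relies on a prior that links the $N$ states of each edge. We show that this prior can be learned from very few edges, assuming only that it is attractive (MTP$_2$). Its interactions may have any geometry, strength and order. One hierarchical Bayes procedure approximates the oracle's posterior edge probabilities to any fixed average accuracy, uniformly over all such priors, from a number of node pairs that is polylogarithmic in $N$. Order $\log N$ pairs are necessary, and exponentially many are necessary without attractiveness. The proof rests on a new structure theorem: all MTP$_2$ laws on $\{0,1\}^N$ are covered, within relative entropy $\varepsilon N$, by $\exp\{C_\varepsilon N(\log N)^{30}\}$ explicit laws. When the prior has summable covariances, we give a quadratic-time procedure that needs the optimal order $\log N$ of pairs. This case includes the spatio-temporal Markov random field prior of Lin, Wang, Yang and Zhao at every interaction strength.

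*Keywords:* Spatial and Temporal Data; Gaussian Graphical Model; Markov Random Field; Empirical Bayes; Total Positivity.

## 1 Introduction

Gene expression is often measured in many combinations of region and time period, which we call *cells*. Each cell has its own network and few replicates, so inference on an edge must borrow evidence from other cells. Lin, Wang, Yang and Zhao (2015) did this for about 200 cells of the developing human brain. They gave each pair of genes a vector of binary edge states, one per cell, and placed a common Markov random field (MRF) prior on these vectors.

They wanted the data to determine how information is shared. Their prior, however, treats regions as exchangeable and periods as equally spaced. It has three parameters, one of them fixed by hand, and they report that performance is sensitive to that choice. Their theory concerns a single graph. The underlying question is how much of the sharing structure can be learned. Each of $M$ gene pairs supplies one noisy draw from the prior, while a prior on $N$ cells has $2^N-1$ parameters.

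Later theory for joint Bayesian selection treats signals strong enough for exact recovery (Jalali, Khare and Michailidis, 2019; Lee and Cao, 2020). With weaker signals, the natural benchmark is the oracle who knows the prior, as in empirical Bayes (Robbins, 1956). Sun and Cai (2009) and Shu, Nan and Koeppe (2015) compete with this oracle under parametric hidden Markov chains and fields. Heller and Yekutieli (2014) leave the prior unrestricted and estimate exponentially many configuration probabilities. An MRF with unknown graph can be learned from $O(\log N)$ noiseless samples if its interactions have bounded order and bounded total strength at each site (Bresler, 2015; Klivans and Meka, 2017). Under total positivity alone, Lauritzen, Uhler and Zwiernik (2021) study maximum likelihood for binary data, and Hütter, Mao, Rigollet and Robeva (2020) obtain minimax rates in two dimensions. We know of no published bound for the whole attractive class that is even polynomial in $N$.

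In this paper we prove a polylogarithmic bound. Conditioning on a few coordinates is known to remove most correlations from any law (Montanari, 2008; Raghavendra and Tan, 2012). This does not give learnability, because the conditional means may be as complicated as a random code. Our main step shows that, under total positivity, they lie near a low-dimensional subspace with a sparse spanning set. We prove it by sorting many coupled samples coordinatewise and bounding the information in the sorted vectors. The randomness left after conditioning is then local, by the theorem of Friedgut (1998).

Section 2 gives the model and two procedures, and Section 3 turns them into graph estimates. Section 4 states the theorems and Section 5 applies them to Gaussian graphical models. Section 6 concludes. All proofs are in the Supplementary Materials.

## 2 Statistical Model and Methods

### 2.1 The edge-wise model

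There are $N\ge2$ cells $v$ and $M$ pairs $e$. Pair $e$ has a latent vector $\gamma_e\in\{0,1\}^N$ with unknown law $\mu$. Given $\gamma_e$, the statistics $Y_{ev}$ are independent over $v$, with density $f_{v0}$ if $\gamma_{ev}=0$ and $f_{v1}$ if $\gamma_{ev}=1$. These densities are known and mutually absolutely continuous. In Section 5, $Y_{ev}$ is a sample partial correlation. Our target is
$$\pi_{ev}=P(\gamma_{ev}=1\mid Y_{e1},\dots,Y_{eN}).$$
Put $f_{vs}=(1-s)f_{v0}+sf_{v1}$ and $\mathcal U_v(s,y)=sf_{v1}(y)/f_{vs}(y)$. Then $\pi_{ev}=\mathcal U_v(q_{ev},Y_{ev})$, where $q_{ev}=P(\gamma_{ev}=1\mid Y_{eu},u\ne v)$.

Different pairs may be dependent. Let $P$ be the joint law of all the statistics and $P^0$ the product of its $M$ pair marginals. We measure dependence by
$$\Delta=\mathrm{KL}(P\,\|\,P^0)/(MN).$$
Finally, let $\kappa_v=\frac12\int|f_{v1}-f_{v0}|$ and $H_{ev}=1\{f_{v1}(Y_{ev})>f_{v0}(Y_{ev})\}$. Then $E(H_{ev}\mid\gamma_e)=h_v+\kappa_v\gamma_{ev}$ for a known constant $h_v$.

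### 2.2 A universal hierarchical prior

Fix integers $B\ge4$ and $k\ge1$. A *template* $\tau$ consists of:

1. an $N\times\lfloor N/B\rfloor$ matrix $A$ of nonnegative integers, with row sums at most $2B+(\log_2N)^{29}$;
2. for each cell, a binary function $\Phi_v(\ell,\omega)$ of a label $\ell\in\{0,\dots,B\}$ and a string $\omega\in\{0,1\}^{kN}$, which reads at most $k$ fixed bits of $\omega$.

A label vector is *admissible* if, for some real vector $w$,
$$\ell_v=\#\{b\in\{1,\dots,B\}:(Aw)_v\ge b-\tfrac12\}\quad\text{for all }v.$$
The template defines a law $Q_\tau$ on $\{0,1\}^N$. Draw an admissible label vector and a string $\omega$, uniformly and independently. Compute $(\Phi_v(\ell_v,\omega))_v$, and flip each coordinate independently with probability $1/B$.

The hierarchical prior draws $\tau$ uniformly and then draws the $\gamma_e$ independently from $Q_\tau$. Denote by $Q$ the resulting law of states and statistics.

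**Procedure I.** Draw $\theta$ uniformly from $[1-B^{-1/2},1]$. Let $\mathcal A$ contain each index $(e,v)$ independently with probability $\theta$. Report
$$\hat\pi_{ev}=Q(\gamma_{ev}=1\mid Y_{\mathcal A},Y_{ev}).$$
Averaging over $(\theta,\mathcal A)$ gives a deterministic estimator with the same guarantee.

### 2.3 A fast procedure

**Procedure II.** Fix integers $k$ and $R$, and split the pairs into three nearly equal folds. For each cell $v$:

1. On the first fold, find the set $\Lambda$ of the $k$ cells $u\ne v$ for which $H_{\cdot u}$ has the largest sample covariance with $H_{\cdot v}$. If $N\le k$, take all other cells.
2. For $u\in\Lambda$, place $f_{u1}(Y_{eu})/\{f_{u0}(Y_{eu})+f_{u1}(Y_{eu})\}$ in one of $R$ equal bins of $[0,1]$. On the second fold, average $H_{\cdot v}$ within each pattern of bins, using $1/2$ for an unseen pattern.
3. For $e$ in the third fold, let $\bar H$ be the average for its pattern. Clip $(\bar H-h_v)/\kappa_v$ to $[0,1]$ to get $\hat q$, and report $\hat\pi_{ev}=\mathcal U_v(\hat q,Y_{ev})$.

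Rotate the folds to cover all pairs. The cost is $O(MN^2)$ for fixed $k$ and $R$. Steps 2 and 3 follow the universal denoiser of Weissman et al. (2005), with a window chosen from the data.

## 3 Model selection

We select edge $e$ in cell $v$ when $\hat\pi_{ev}>\lambda$, and we measure accuracy by
$$\mathcal R(\hat\pi)=\frac1{MN}\sum_{e,v}E|\hat\pi_{ev}-\pi_{ev}|.$$
This is the expected fraction of decisions that differ from the oracle's, averaged over $\lambda\in[0,1]$.

Suppose that pairs are independent, a false edge costs $\lambda$ and a missed edge costs $1-\lambda$. A decision that differs from the oracle's then has conditional excess cost $|\pi_{ev}-\lambda|\le|\hat\pi_{ev}-\pi_{ev}|$. Hence $\mathcal R$ bounds the excess Bayes risk per decision, for every $\lambda$.

## 4 Theoretical Properties

We use the following conditions.

- **(A)** The prior is MTP$_2$: $\mu(x\vee y)\mu(x\wedge y)\ge\mu(x)\mu(y)$ for all $x,y$.
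- **(B)** $\kappa_v\ge\kappa>0$ for all $v$.

Marginals of MTP$_2$ laws are MTP$_2$, so cells without data can be dropped. The first result concerns the prior alone.

**Theorem 1.** *For each $B\ge4$ there are constants $k=k(B)$ and $C_B$ with the following property. For every $N\ge2$ and every $\mu$ satisfying (A), there are a template $\tau$ and a coupling of $\gamma\sim\mu$, a random admissible label vector $\ell$ and a uniform string $\omega$ independent of $\ell$, such that*
$$\frac1N\sum_vP\{\gamma_v\ne\Phi_v(\ell_v,\omega)\}\le\frac{10}B,\qquad \mathrm{KL}(\mu\,\|\,Q_\tau)\le\frac{12\log B+3}{B}\,N.$$
*The number of templates is at most $\exp\{C_BN(\log N)^{30}\}$.*

Our main statistical result follows.

**Theorem 2.** *Assume (A) and (B). If $M\ge BC_B(\log N)^{30}$ and $\Delta\le1/B$, then Procedure I with $k=k(B)$ satisfies*
$$\mathcal R(\hat\pi)\le\frac{22\sqrt{\log B}}{\kappa B^{1/4}}.$$
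*In particular, if $\kappa$ is fixed, $M/(\log N)^{30}\to\infty$, $\Delta\to0$ and $B\to\infty$ slowly enough, then $\mathcal R(\hat\pi)\to0$ uniformly over all MTP$_2$ priors.*

The fast procedure needs one more condition.

- **(C)** For all $v$, $\sum_u\mathrm{Cov}_\mu(\gamma_u,\gamma_v)\le\chi$ and $\mathrm{KL}(f_{v0}\|f_{v1})+\mathrm{KL}(f_{v1}\|f_{v0})\le J$.

**Theorem 3.** *Assume (A)–(C) and independent pairs. For each $\varepsilon>0$ there are $k,R,C$, depending only on $\varepsilon,\kappa,\chi,J$, such that if $M\ge C\log N$, then Procedure II satisfies $E|\hat\pi_{ev}-\pi_{ev}|\le\varepsilon$ for every $e$ and $v$.*

The last theorem shows that this order is optimal and that (A) cannot be dropped.

**Theorem 4.** *Let the pairs be independent, and let all cells have the same densities $f_0\ne f_1$. There is $c>0$ such that, for all large $N$ and every estimator $\hat\pi$:*

*(a) if $M\le\frac12\log_2N$, then $\mathcal R(\hat\pi)\ge c$ for some MTP$_2$ prior whose covariance row sums are at most $1/2$;*

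*(b) if $M\le e^{cN}$, then $\mathcal R(\hat\pi)\ge c$ for some unrestricted prior.*

## 5 Application to spatial and temporal graphical models

### 5.1 Priors

The prior of Lin et al. (2015) has the form
$$\mu(\gamma)\propto\exp\Big\{\eta_1\sum_v\gamma_v+\sum_{u<v}\eta_{uv}1(\gamma_u=\gamma_v)\Big\},\qquad\eta_{uv}\ge0.\tag{1}$$
Every such law satisfies (A). If $\eta_1\ne0$, it also satisfies the covariance bound in (C) with $\chi=1/(2|\eta_1|)$, whatever the couplings.

To see this, use spins $\mathrm{sign}(\eta_1)(2\gamma_v-1)$, whose external field is $h=|\eta_1|/2$. The mean spin $m_v(h)$ vanishes at $h=0$ and is concave for $h\ge0$ (Griffiths, Hurst and Sherman, 1970). Hence
$$4\sum_u\mathrm{Cov}(\gamma_u,\gamma_v)=m_v'(h)\le1/h.$$
The value $\eta_1=-0.5$ used by Lin et al. gives $\chi=1$. Theorem 3 therefore applies without knowledge of which regions or periods are adjacent.

Theorem 2 covers much more. Condition (A) allows cell-specific fields of either sign, higher-order attractive interactions and attractive latent layers. It also allows $\eta_1$ to be drawn afresh for each pair from any distribution, since this multiplies the interaction term by a log-convex function of $\sum_v\gamma_v$. Such mixtures describe edges that are present in nearly all cells or in nearly none, and their covariance row sums can have order $N$.

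### 5.2 Likelihood

Let cell $v$ contain $n$ independent observations from $\mathcal N_p(0,\Theta_v^{-1})$, with cells independent given the $\Theta_v$. Let pair $e$ have partial correlation $\gamma_{ev}\rho_{ev}$. The $\gamma_e$ are independent draws from $\mu$. The $\rho_{ev}$ are independent draws from a known slab distribution on $[-\rho_*,\rho_*]$, so weights and signs may vary between cells. The diagonals of the $\Theta_v$ are arbitrary positive numbers.

Let $Y_{ev}$ be the sample partial correlation. Its law depends only on $n-p$ and the population partial correlation (Anderson, 2003, Chapter 4). Thus each pair follows the model of Section 2.1 exactly. If we take one pair from each of $M$ independent gene modules, then $\Delta=0$. We may also use all $M=\binom p2$ pairs of one network.

**Proposition 1.** *If $p\rho_*\le1/2$ and $n\ge2p+2$, then every $\Theta_v$ is positive definite and $\Delta\le C(p/n+1/p)$ for an absolute constant $C$.*

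For example, take $n\ge4p^2$ and weights $\pm n^{-1/2}$. Each cell then carries a bounded but nonvanishing amount of information about each edge. By Theorem 2, the oracle is matched once $p/(\log N)^{15}\to\infty$.

## 6 Conclusion

Attractiveness alone makes the sharing structure of many graphs learnable from polylogarithmically many node pairs. Under summable covariances, logarithmically many are necessary and sufficient, and the computation is quadratic in $N$.

The results have limits. Procedure I is not a polynomial-time algorithm, and we do not know whether one exists for the whole class. The exponent 30 is not optimized, while the lower bound has exponent 1. The constants grow very quickly with the accuracy. Finally, our oracle uses the statistics of one pair in all cells, and it can be weaker than the full Gaussian posterior when pairs are strongly dependent.

# Supplementary Materials: Proofs

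We write $|\cdot|$ for the Euclidean norm and $\mathrm{kl}$ for binary relative entropy. We use two standard facts. MTP$_2$ is preserved by products, conditioning and marginalization (Karlin and Rinott, 1980). Under an MTP$_2$ law, increasing functions have nonnegative covariance (the FKG inequality; Fortuin, Kasteleyn and Ginibre, 1971).

## S1 Structure of attractive priors

Let $X$ be obtained from $\gamma\sim\mu$ by flipping each coordinate independently with probability $1/B$. Its law is MTP$_2$, and all its one-site conditional probabilities lie in $[1/B,1-1/B]$. Order the cells uniformly at random and index them by position. Expectations include the order unless it is said to be fixed.

Put $p_u(X_{<u})=P(X_u=1\mid X_{<u})$, an increasing function. Given a prefix $x$, generate the remaining coordinates successively by $X_u=1\{U_u\le p_u(X_{<u})\}$, using independent uniform variables $U_u$. Call the result $T(x,U)$. It is increasing in $x$. Graham and Grimmett (2006) used this representation to study influences. Define
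$$G(x)=E_UT(x,U),\qquad c_u=G(X_{<u},1)-G(X_{<u},0)\in[0,1]^N,\qquad\xi_u=X_u-p_u.$$
The martingale $G(X_{\le u})$ has increments $c_u\xi_u$, and $\sigma_u^2=p_u(1-p_u)$ lies in $[1/(2B),1/4]$.

By sampling without replacement, $(N/m)\sum_{u\le m}X_u$ estimates $\sum_vX_v$ with mean squared error at most $N^2/(4m)$. Therefore
$$E\sum_{u>m}\sigma_u^2|c_u|_1^2\le\frac{N^2}{4m},\qquad E\sum_{u>m}|c_u|_1^2\le\frac{BN^2}{2m},\qquad E\sum_{m<u\le2m}|c_u|_1\le BN.\tag{S1}$$
The last bound follows from the second by Cauchy–Schwarz.

The first lemma is an entropy form of the four functions theorem and its multi-function extension (Ahlswede and Daykin, 1978; Rinott and Saks, 1993; Aharoni and Keich, 1996). Proofs by sequential coupling appear in Gozlan et al. (2021) and Halikias, Klartag and Slomka (2021).

**Lemma 1.** *Fix the order and prefixes $x^1,\dots,x^K$ of length $m$. Let $X^i=T(x^i,U)$ with a common $U$. Put $S=\sum_iX^i$ and $Z^j_v=1\{S_v\ge j\}$ for $1\le j\le K$. Let $p_u^{(j)}$ be the $j$th largest of the numbers $p_u(X^i_{<u})$. Writing $P(\cdot)$ for probabilities under the law of $X$,*
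$$\sum_j\mathrm{KL}(\mathrm{law}\,Z^j\|\,\mathrm{law}\,X)\le\sum_j\Big\{-\log P(Z^j_{\le m})+\sum_{u>m}E\,\mathrm{kl}\big(p_u^{(j)},p_u(Z^j_{<u})\big)\Big\}\le-\sum_i\log P(x^i).$$
*If the prefixes are independent copies of $X_{\le m}$, then $\sum_jI(x^1,\dots,x^K;Z^j)\le Km\log2$.*

*Proof.* For $u>m$ we have $Z^j_u=1\{U_u\le p_u^{(j)}\}$. The first inequality follows from the chain rule and convexity.

Sorting can be carried out by repeatedly replacing two vectors by their maximum and minimum. Hence $\prod_iP(X^i)\le\prod_jP(Z^j)$. With $\mathsf h$ denoting binary entropy,
$$-E\log P(X^i)=-\log P(x^i)+\sum_{u>m}E\,\mathsf h(p_u(X^i_{<u})),$$
$$-E\log P(Z^j)=-\log P(Z^j_{\le m})+\sum_{u>m}E\big\{\mathsf h(p_u^{(j)})+\mathrm{kl}(p_u^{(j)},p_u(Z^j_{<u}))\big\}.$$
The entropy terms have equal sums over $i$ and over $j$, which proves the second inequality. For the last claim, mutual information is at most the average relative entropy to any fixed law, and $X_{\le m}$ has entropy at most $m\log2$. ∎

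The next lemma is the main step.

**Lemma 2.** *Let $2m\le N$ and let $L\ge1$ be an integer. For each order there is a nonnegative integer matrix with at most $L^{12}m$ columns and row sums at most $L^{14}$, such that its column space $W$ satisfies*
$$E\,\mathrm{dist}^2\big(G(X_{\le2m})-G(X_{\le m}),\,W\big)\le10BN/L.$$

*Proof.* All sums over $u$ run over $m<u\le2m$.

**Truncation.** Set $b_u(v)=\lfloor Lc_u(v)\rfloor/L$ if $|c_u|_1\le LN/m$ and $\sum_{m<u'\le u}c_{u'}(v)\le L$. Otherwise set $b_u(v)=0$. The vector $b_u$ is a function of $X_{<u}$. The matrix with columns $b_u$ has column sums at most $LN/m$ and row sums at most $L$. By Schur's test,
$$\sum_ub_ub_u^{\mathsf T}\preceq(L^2N/m)I.\tag{S2}$$

Let $D=E(\sum_u\sigma_u^2|c_u-b_u|^2\mid\text{order})$. We bound three contributions to $ED$ using (S1).

- Rounding contributes at most $BN/(4L)$, because a squared rounding error is at most $c_u(v)/L$.
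- Discarded columns contribute at most $N/(4L)$, because they satisfy $|c_u|^2\le|c_u|_1\le m|c_u|_1^2/(LN)$.
- The time at which row $v$ is cut off is predictable, and $G_v\in[0,1]$. By optional stopping, the later increments of that row contribute at most the probability of a cutoff. This is at most $E\sum_uc_u(v)/L$, and the total over rows is at most $BN/L$.

Hence $ED\le2BN/L$.

**Successive spans.** Fix the order. Put $K=L^8$, and draw $L^{12}$ independent copies $x^i$ of $X_{\le2m}$, divided into $\sqrt K$ consecutive groups of size $K$. A superscript $i$ marks quantities computed from $x^i$. Let $P_i$ be the orthogonal projection onto the span of $\{b^{i'}_u:i'\le i\}$, with $P_0=0$. Put $o_u^i=(I-P_{i-1})b_u^i$.

For a group $g$, let $\Pi_g=\sum_{i\in g}(P_i-P_{i-1})$. These are mutually orthogonal projections. Since $o_u^i=(P_i-P_{i-1})b_u^i$, (S2) gives
$$\sum_{i\in g}\sum_uo_u^i(o_u^i)^{\mathsf T}\preceq(L^2N/m)\Pi_g.\tag{S3}$$
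Form $S$ and the $Z^j$ from the prefixes in group $g$, as in Lemma 1. We bound
$$\Gamma_g=E\Big\langle S,\sum_{i\in g}\sum_u\xi_u^io_u^i\Big\rangle$$
from both sides.

**Lower bound.** Integrating out $U$ replaces $S$ by $\sum_{i\in g}G(x^i)$. Given $x^i_{<u}$ and all other prefixes, $\xi_u^i$ has mean zero and $o_u^i$ is fixed. So terms involving two different copies vanish. Also $\langle b_u^i,o_u^i\rangle=|o_u^i|^2$. It follows that
$$\Gamma_g=\sum_{i\in g}E\sum_u(\sigma_u^i)^2\langle c_u^i,o_u^i\rangle\ge\frac12\sum_{i\in g}E\sum_u(\sigma_u^i)^2|o_u^i|^2-\frac{KD}2.\tag{S4}$$

**Upper bound.** Let $d^j_{iu}=E(\xi_u^i\mid x^1,\dots,x^{i-1},x^i_{<u},Z^j)$. The prefixes in group $g$ and the vectors $Z^j$ are jointly independent of earlier groups. Pinsker's inequality, the chain rule and Lemma 1 therefore give
$$\sum_j\sum_{i\in g}\sum_uE(d^j_{iu})^2\le\tfrac12\cdot2Km\log2\le Km.$$
Since $S=\sum_jZ^j$, we have $\Gamma_g=\sum_{j,i,u}E\{d^j_{iu}\langle Z^j,o_u^i\rangle\}$. By Cauchy–Schwarz and (S3),
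$$\Gamma_g\le L\Big(KN\sum_jE|\Pi_gZ^j|^2\Big)^{1/2}.\tag{S5}$$

Draw $K$ further independent prefixes, and form $\tilde S$ and $\tilde Z^j$ from them with the same $U$. Given $U$, the variables $S_v$ and $\tilde S_v$ are independent binomials with the same parameters. Thus
$$\sum_jE|Z^j-\tilde Z^j|^2=E|S-\tilde S|_1\le N\sqrt K.$$
The $\tilde Z^j$ are independent of $\Pi_g$. The matrix $\Sigma=\sum_jE\tilde Z^j(\tilde Z^j)^{\mathsf T}$ is the same for all groups and has trace at most $KN$. As $\sum_g\Pi_g\preceq I$, some group has $E\,\mathrm{tr}(\Pi_g\Sigma)\le N\sqrt K$. For this group, $\sum_jE|\Pi_gZ^j|^2\le4N\sqrt K$, and (S5) yields
$$\Gamma_g\le2LK^{3/4}N=2KN/L.$$

**Choice of the subspace.** By (S4), some $i$ has $E\sum_u(\sigma_u^i)^2|o_u^i|^2\le4N/L+D$. Fix values of $x^1,\dots,x^{i-1}$ for which this bound holds conditionally. Take the integer vectors $Lb_u^{i'}$, $i'<i$, as columns. Each copy adds $m$ columns and at most $L^2$ to each row sum. By orthogonality of martingale increments, the mean squared distance for this order is
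$$E\sum_u(\sigma_u^i)^2|(I-P_{i-1})c_u^i|^2\le8N/L+4D.$$
Averaging over the order, and using $B\ge4$, completes the proof. ∎

For prefixes of equal length, define
$$\delta_v(x,x')=P_U\{T(x,U)_v\ne T(x',U)_v\}-|G_v(x)-G_v(x')|\ge0.$$
When $\delta_v$ is small, the function $T(x,\cdot)_v$ is nearly determined by the single number $G_v(x)$.

**Lemma 3.** *For each $\zeta>0$ and integer $j_0\ge1$ there is $c>0$, depending only on them, with the following property. If $N\ge1/c$, there is a power of two $m_0\in[cN,2^{-j_0}N]$ such that independent copies $x,x'$ of $X_{\le m_0}$, drawn with the same order, satisfy $\sum_vE\delta_v(x,x')\le\zeta N$.*

*Proof.* Choose integers $a,s$ with $2/\sqrt s+\{2/(2^a-1)\}^{1/2}\le\zeta$, and let $c=2^{-j_0-as-1}$. Let $m_*$ be the largest power of two not exceeding $2^{-j_0}N$. The martingale $G$ has total variance at most $N$. So one of the values $m_0=2^{-ai}m_*$, $1\le i\le s$, satisfies
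$$E|G(X_{\le2^am_0})-G(X_{\le m_0})|^2\le N/s.\tag{S6}$$

Apply Lemma 1 with $K=2$. Let $y,y'$ be the first $r$ coordinates of $T(x,U)$ and $T(x',U)$. Given these and the first $r$ cells of the order, the next cell is uniform among those remaining. By Pinsker's inequality, some $r\in[m_0,2^am_0)$ therefore satisfies
$$E|G(y\vee y')-G(y)\vee G(y')|^2+E|G(y\wedge y')-G(y)\wedge G(y')|^2\le\frac N{2^a-1}.\tag{S7}$$
Here the first $r$ coordinates contribute zero.

Both completions lie between $T(y\wedge y',U)$ and $T(y\vee y',U)$. Using (S7) and then (S6),
$$E|T(x,U)-T(x',U)|_1\le E|G(y\vee y')-G(y\wedge y')|_1\le E|G(x)-G(x')|_1+\zeta N.\qquad∎$$

*Proof of Theorem 1.* Choose $j_0\ge10B^3$ such that $\sum_{j>j_0}j^{24}2^{-j}\le1/(2B)$. Take $c$ and $m_0$ from Lemma 3 with $\zeta=B^{-3}$. If $N<\max(4B,1/c)$, a bounded number of common bits generates $\mu$ within total variation $1/B$, which gives the required coupling. So assume that $N$ is larger, and write $x=X_{\le m_0}$.

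**The labels.** Apply Lemma 2 to $m=1,2,4,\dots,m_0/2$, with $L=j^2$ and $j=\lfloor\log_2(N/m)\rfloor$. These values of $j$ are distinct and lie in $(j_0,\log_2N]$. Let $A$ consist of all the resulting columns and the two possible vectors $\lfloor BG(X_{\le1})\rfloor$.

The number of columns is at most $2+N\sum_{j>j_0}j^{24}2^{-j}\le N/B$, and we pad with zero columns. The row sums are at most $2B+(\log_2N)^{29}$. Let $z(x)$ be the projection of $G(x)$ on the column space. By orthogonality of martingale increments,
$$E|G(x)-z(x)|^2\le N/B^2+\sum_{j>j_0}10BN/j^2\le2N/B^2.$$
Let $\ell(x)$ be the admissible label vector given by $Aw=Bz(x)$. Rounding adds at most $1/(2B)$ to the error, so
$$\frac1N\sum_vE|\ell_v(x)/B-G_v(x)|\le2/B.\tag{S8}$$

**Reference prefixes.** For each cell $v$ and each label $b$ of positive probability, independently draw $x_{vb}$ from the law of $x$ given the order and $\ell_v(x)=b$. Put $\tilde x_v=x_{v,\ell_v(x)}$. It has the same law as $x$ and the same label at $v$. By (S8), the average over $v$ of $E|G_v(x)-G_v(\tilde x_v)|$ is at most $4/B$.

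For a fixed order, labels of probability below $B^{-2}$ have total probability at most $2/B$. On the other labels, $(x,\tilde x_v)$ has density at most $B^2$ with respect to two independent prefixes. By Lemma 3, the average of $E\delta_v(x,\tilde x_v)$ is at most $3/B$. Hence
$$\frac1N\sum_vP\{T(x,U)_v\ne T(\tilde x_v,U)_v\}\le7/B.\tag{S9}$$

**Reduction to few bits.** The total influence of a Boolean function of fair bits is the sum, over bits, of the probability that flipping the bit changes the function. Friedgut (1998) proved that a function of total influence at most $I$, where $I\ge1$, agrees with a function of $\exp\{O(I/\epsilon)\}$ bits except with probability $\epsilon$.

Write each $U_u$ in binary. With the other uniform variables fixed, $T(x,U)_v$ is either constant in $U_u$ or a threshold function of it. The second case has probability $E\{c_u(v)\mid x\}$. Flipping digit $l$ crosses a given threshold with probability at most $2^{1-l}$. So the total influence of $T(x,\cdot)_v$ is at most
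$$I_v(x)=2\sum_{u>m_0}E\{c_u(v)\mid x\}.$$
Truncating the expansions after sufficiently many digits changes the function, and this bound, by arbitrarily little. Friedgut's theorem therefore applies.

Since $|c_u|_1\ge c_u(u)=1$, (S1) gives $N^{-1}\sum_vEI_v(\tilde x_v)\le BN/m_0\le B/c$. By Markov's inequality, $I_v(\tilde x_v)>B^2/c$ has average probability at most $1/B$. Whenever $I_v(x_{vb})\le B^2/c$, let $\Phi_v(b,\cdot)$ be the approximation to $T(x_{vb},\cdot)_v$ with error $1/B$ given by Friedgut's theorem. Otherwise set it to zero. Over all labels, each cell reads at most $k(B)$ digits. Let $\omega$ list the digits used, padded to length $kN$.

This step adds $2/B$ to (S9), and passing from $X$ to $\gamma$ adds $1/B$. Fixing an order and references that attain the average gives the bound $10/B$.

**Relative entropy and counting.** Admissible label vectors are sign patterns of $BN$ affine functions of at most $N/B$ variables. By Sauer's lemma there are at most $(eB^2)^{N/B}$ of them. Compare the law of $(\ell,\omega,\gamma)$ under our coupling with the joint law that defines $Q_\tau$. Data processing and nonnegativity of discrete entropy give
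$$\mathrm{KL}(\mu\|Q_\tau)\le\frac NB\log(eB^2)+\frac{10N}B\log B+N\log\frac B{B-1}\le\frac{12\log B+3}BN.$$
With $s=2B+(\log_2N)^{29}$, each cell has at most $(N+1)^s(kN)^k2^{(B+1)2^k}$ choices of row and function. This gives the stated number of templates. ∎

## S2 The two procedures

When only one pair is involved, we drop the index $e$. For a set $F$ of cells, write $C_F(u,v)=\mathrm{Cov}(\gamma_u,\gamma_v\mid Y_F)$. Posteriors are MTP$_2$, so $0\le C_F(u,v)\le C_F(u,u)$. Bayes' formula gives, for $u\notin F$ and $s=P(\gamma_u=1\mid Y_F)$,
$$P(\gamma_v=1\mid Y_{F\cup\{u\}})-P(\gamma_v=1\mid Y_F)=C_F(u,v)\frac{f_{u1}-f_{u0}}{f_{us}}(Y_u).\tag{S10}$$
In particular, posterior probabilities increase with each likelihood ratio. Monotonicity arguments related to part (i) below appear in Rebeschini and van Handel (2015) and El Alaoui et al. (2023).

**Lemma 4.** *(i) $EC_F(u,v)$ does not increase as $F$ grows.*

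*(ii) The conditional second moment of (S10), given $Y_F$, is at most $C_F(u,v)$.*

*(iii) Let two joint laws of a bit and an observation be at total variation distance $t$, with posterior probabilities $g$ and $\tilde g$. Then $E|g-\tilde g|\le2t$ under either law.*

*Proof.* Put $I_u=\int(f_{u1}-f_{u0})^2/f_{us}$. Observing a further cell $w$ lowers the expected covariance by $E\{C_F(u,w)C_F(v,w)I_w\}\ge0$. This proves (i).

Taking $v=u$ in (S10) shows that $C_F(u,u)^2I_u\le C_F(u,u)$. Together with $0\le C_F(u,v)\le C_F(u,u)$, this proves (ii).

For (iii), let $d_0,d_1$ be the differences of the joint densities at the two values of the bit. Let $f$ be the density of the observation under the first law. Then $f(g-\tilde g)=(1-\tilde g)d_1-\tilde gd_0$. Take absolute values and integrate. ∎

**Lemma 5.** *Assume (A) and (B). Retain each cell independently with probability $\theta\ge1/2$. Let $q_v^\theta$ be the posterior probability of $\gamma_v=1$ given the retained cells other than $v$. Then*
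$$\frac1N\sum_vE(q_v^\theta-q_v)^2\le8(1-\theta)/\kappa^2.$$

*Proof.* Let $F$ be the retained set and $\psi(\theta)=\sum_vE(q_v^\theta)^2$. By the martingale property, the sum to be bounded equals $\psi(1)-\psi(\theta)$. Differentiating and applying Lemma 4(ii),
$$\psi'(\theta)\le\sum_{u\ne v}EC_{F\setminus\{u,v\}}(u,v).$$
By Lemma 4(i), the right side is at most its value at $\theta=1/2$. There both $u$ and $v$ are omitted with probability $1/4$, and all covariances are nonnegative. So that value is at most $4E\,\mathrm{Var}(\sum_v\gamma_v\mid F,Y_F)$.

The estimator $2\sum_{u\in F}(H_u-h_u)/\kappa_u$ of $\sum_v\gamma_v$ is unbiased given $\gamma$, with variance at most $2N/\kappa^2$. Hence $\psi'\le8N/\kappa^2$ on $[1/2,1]$. ∎

*Proof of Theorem 2.* Let $\eta=B^{-1/2}$ and take $\tau$ from Theorem 1. The mixture $Q$ dominates its $\tau$ component divided by the number of templates. This standard bound (Yang and Barron, 1999) and data processing give, for the laws of the statistics,
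$$\frac{\mathrm{KL}(P\|Q)}{MN}\le\frac{C_B(\log N)^{30}}M+\Delta+\frac{12\log B+3}B\le\frac{16\log B}B=:\epsilon.\tag{S11}$$

Give the indices $(e,v)$ independent uniform marks, and let $\mathcal A$ be the set with marks below $\theta$. Consider the conditional law of $Y_{ev}$ given $Y_{\mathcal A\setminus\{(e,v)\}}$. Under $P^0$ it is $f_{v,q^\theta}$, where $q^\theta=q^\theta_{ev}$. Under $Q$ it is $f_{v,\hat q}$, where $\hat q$ is the corresponding posterior probability and $\hat\pi_{ev}=\mathcal U_v(\hat q,Y_{ev})$. Let $t_0$ and $t_1$ be the total variation distances from these two laws to the conditional law under $P$.

Apply the chain rule to $\mathrm{KL}(P\|P^0)$ and $\mathrm{KL}(P\|Q)$ in the order of the marks. Each becomes a sum over $(e,v)$ of the integral, over $\theta\in[0,1]$, of an expected conditional relative entropy. Now take $\theta$ uniform on $[1-\eta,1]$, and let $\bar E$ also average over $(e,v)$. Pinsker's inequality gives
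$$\bar Et_0^2\le\frac\Delta{2\eta}\le\frac\epsilon{2\eta},\qquad\bar Et_1^2\le\frac\epsilon{2\eta}.$$
The distance between $f_{v,\hat q}$ and $f_{v,q^\theta}$ is $\kappa_v|\hat q-q^\theta|$. Therefore $|\hat q-q^\theta|\le(t_0+t_1)/\kappa$.

Apply Lemma 4(iii) twice. In the first application, replacing the true conditional law of $Y_{ev}$ by $f_{v,q^\theta}$ costs $t_0$. The second involves only pair $e$. With Lemma 5, we obtain
$$\mathcal R(\hat\pi)\le2\bar E|\hat q-q^\theta|+\bar Et_0+2\bar E|q^\theta-q_{ev}|\le\frac{4\sqrt{\epsilon/\eta}+6\sqrt\eta}\kappa\le\frac{22\sqrt{\log B}}{\kappa B^{1/4}}.\qquad∎$$

For Theorem 3 we use a Gaussian version of Friedgut's theorem. Results of this type are known (Keller, Mossel and Sen, 2012; Bouyrie, 2017), and we include the short proof.

**Lemma 6.** *Let $Z$ be a standard Gaussian vector and $g$ an increasing function with values in $[0,1]$. Put $a_u=E\{g(Z)Z_u\}$. If $\sum_ua_u\le a$ and $a_u\le\delta\le1$ for $u\notin\Lambda$, then for $0<t\le1$,*
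$$E\,\mathrm{Var}(g\mid Z_\Lambda)\le a\big(2\sqrt t+\delta^{t/2}/\sqrt t\big).$$

*Proof.* Let $g_t$ be the Ornstein–Uhlenbeck smoothing of $g$. Then $0\le\partial_ug_t\le(4\pi t)^{-1/2}$ and $E\partial_ug_t\le a_u$. Hence
$$Eg^2-Eg_{2t}^2=2\int_0^{2t}E|\nabla g_s|^2ds\le2a\sqrt t.$$
By the Hermite expansion, this also bounds $E\,\mathrm{Var}(g\mid Z_\Lambda)-E\,\mathrm{Var}(g_{2t}\mid Z_\Lambda)$. The Poincaré inequality and hypercontractivity give
$$E\,\mathrm{Var}(g_{2t}\mid Z_\Lambda)\le\sum_{u\notin\Lambda}\|\partial_ug_t\|_{1+e^{-2t}}^2\le t^{-1/2}\sum_{u\notin\Lambda}a_u^{1+\tanh t}.$$
Finally, $\tanh t\ge t/2$. ∎

*Proof of Theorem 3.* Fix $v$, and let $M'=\lfloor M/3\rfloor$.

**Screening.** The covariances $\mathrm{Cov}(H_u,H_v)=\kappa_u\kappa_v\mathrm{Cov}(\gamma_u,\gamma_v)$, $u\ne v$, are nonnegative and sum to at most $\chi$. By Hoeffding's inequality, all are estimated within $1/k$, except with probability $6N\exp\{-2M'/(9k^2)\}$. In that case,
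$$\mathrm{Cov}(\gamma_u,\gamma_v)\le\frac{\chi+2}{\kappa^2k}\quad\text{for all }u\notin\Lambda\cup\{v\}.\tag{S12}$$

**Locality.** Fix such a set $\Lambda$, and order the cells other than $v$ with $\Lambda$ first. Generate their likelihood ratios successively, by conditional quantile transforms of independent standard Gaussians $Z_u$. The conditional law at step $u$ is the law of the ratio under $f_{us}$, where $s=P(\gamma_u=1\mid Y_{<u})$. It increases stochastically with $s$, and $s$ increases with the earlier ratios. Hence $q_v=g(Z)$ for an increasing $g$, and $E(g\mid Z_\Lambda)=P(\gamma_v=1\mid Y_\Lambda)=:q_\Lambda$.

Given the past, $f_{u1}/f_{us}$ and $f_{u0}/f_{us}$ are probability densities with respect to the law of $Z_u$. By convexity, their relative entropies sum to at most $J$. A law at relative entropy $d$ from the standard Gaussian has mean at most $\sqrt{2d}$ in absolute value. So (S10) and Lemma 4(i) give
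$$a_u\le2\sqrt J\,E\,\mathrm{Cov}(\gamma_u,\gamma_v\mid Y_{<u})\le2\sqrt J\,\mathrm{Cov}(\gamma_u,\gamma_v).$$
Apply Lemma 6 with $a=2\chi\sqrt J$ and with $\delta$ given by (S12). Choosing $t$ small and then $k$ large gives $E|q_v-q_\Lambda|\le\varepsilon/8$.

**Binning.** For $u\in\Lambda$, redraw $Y_u$ from $f_{u,1/2}$ conditioned on its bin. This changes each of $f_{u0}$ and $f_{u1}$ by at most $1/R$ in total variation. The posterior after redrawing is $\tilde q=P(\gamma_v=1\mid\text{bins})$. Lemma 4(iii) gives $E|q_\Lambda-\tilde q|\le2k/R$.

**Estimation.** Given the bins, $H_v$ has mean $h_v+\kappa_v\tilde q$. For a pattern seen $r$ times, the mean squared error of $\bar H$ is at most $1/\{2(r+1)\}$. If the pattern has probability $w$, then $E\{1/(r+1)\}\le1/(M'w)$. Thus $E|\hat q-\tilde q|\le\kappa^{-1}\{R^k/(2M')\}^{1/2}$.

Choose $R$, and then $C$, so that the last two errors and the probability of a screening failure are each at most $\varepsilon/8$. Then $E|\hat q-q_v|\le\varepsilon/2$, and Lemma 4(iii) finishes the proof. ∎

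## S3 Lower bounds and dependence between pairs

*Proof of Theorem 4.* Let $r_1$ and $r_2$ be the minimum mean squared errors for a fair bit observed once and twice. Then $r_1>r_2$. We use the inequality
$$2E|\hat\pi-\pi|\ge E(\hat\pi-\gamma)^2-E(\pi-\gamma)^2,$$
taking $\hat\pi\in[0,1]$ without loss of generality.

(a) Let $\lfloor N/3\rfloor$ cells be copies and let the others be independent fair bits. Assign the copies to distinct parents among the others, uniformly at random. Each resulting prior is uniform on a sublattice, so it is MTP$_2$. Its covariance row sums are at most $1/2$.

Fix a copy $v$. Reveal the parents of all other copies, and the states of all $M$ pairs in every other cell. The $M$ states in cell $v$ are then a uniform choice from a list of at least $N/3$ independent uniform strings. The $\chi^2$ divergence from the model in which these states are independent fair bits is at most $3\cdot2^M/N\to0$. So every estimator has mean squared error at least $r_1-o(1)$ at $v$, while the oracle has error $r_2$. On average over the priors, $\mathcal R\ge(r_1-r_2)/6-o(1)$.

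(b) Let $\mu$ be uniform on a list of $\lceil e^{2cN}\rceil$ independent uniform words, where $2c$ is below the mutual information between a fair bit and one observation. By Shannon's random coding theorem, the oracle's average squared error tends to zero. With probability $1-o(1)$, a given pair uses a list entry that no other pair uses. On that event its states are independent fair bits, independent of the other pairs. On average over the list, $\mathcal R\ge r_1/2-o(1)$. ∎

*Proof of Proposition 1.* Rescale each $\Theta=\Theta_v$ to have unit diagonal. Then $\|\Theta-I\|_F\le1/2$. So $\Theta$ is positive definite and $-\log\det\Theta\le\|\Theta-I\|_F^2\le1/4$.

The parameters of different pairs are independent. By convexity, it suffices to bound $M^{-1}\{\sum_eh(r_e)-h(r)\}$ for one cell with fixed $\Theta$. Here $h$ is differential entropy and $r$ is the vector of sample partial correlations.

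Let $W$ be standard Wishart with $n$ degrees of freedom, and put $S=\Theta^{1/2}W^{-1}\Theta^{1/2}$. Then $r_{ij}=-S_{ij}/\sqrt{S_{ii}S_{jj}}$ and $1/S_{ii}\sim\chi^2_{n-p+1}$. Bartlett's decomposition and the usual Jacobians give
$$h(W)=\frac M2\log(2\pi e)+\sum_{i=1}^p\Big\{h(\chi^2_{n-i+1})+\frac{p-i}2E\log\chi^2_{n-i+1}\Big\},$$
$$h(S)=h(W)-(p+1)E\log\det W+\frac{p+1}2\log\det\Theta,$$
$$h(r)\ge h(S)-\sum_ih(\log S_{ii})-\frac{p+1}2\sum_iE\log S_{ii}.$$
We have $E\log\det W\le p\log n$ and $E\log\chi^2_\nu\ge\log(\nu-1)$. Also $h(\chi_\nu^2)=h(\log\chi_\nu^2)+E\log\chi^2_\nu$, and this increases with $\nu$. Combining these facts,
$$h(r)\ge\frac M2\log\frac{2\pi e}{n-p}-p(p+1)\log\frac n{n-p}-\frac{p+1}8.$$

For the marginals, let $\nu=n-p+2$ and $\rho'=\rho/\sqrt{1-\rho^2}$, where $\rho$ is the population partial correlation. Then $r_e/\sqrt{1-r_e^2}$ has the law of $(\rho'\chi_\nu+Z)/\chi_{\nu-1}$, where $Z$ is standard Gaussian and the three variables are independent. Since $r_e$ is a 1-Lipschitz function of this ratio,
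$$\mathrm{Var}(r_e)\le\frac{1+3\rho'^2}{n-p-1}.$$
The bound $h(r_e)\le\frac12\log\{2\pi e\,\mathrm{Var}(r_e)\}$ now gives $\sum_eh(r_e)-h(r)\le CM(p/n+1/p)$. ∎
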